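# Forbidden convergence rates for an affine scaling method with polyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Hager and Zhang (Comput. Optim. Appl. 59:163–183, 2014) proved that the monotone version of their affine scaling method ASP converges faster than every power of $1/k$ on solvable quadratic programs. We determine which rates are possible beyond quadratics. Suppose that the objective is $C^\infty$, the scaling parameters stay in a compact subset of $(0,\infty)$, and the iterates converge. Then the error decays R-linearly, more slowly than every power of $1/k$, or like $k^{-\eta}$ up to constant factors. The exponents $\eta$ that occur are exactly $1$ and the rationals in $(0,1/2]$. At local minimizers they are exactly $1$, $1/2$, and the rationals in $(0,1/3]$. At strictly complementary local minimizers they are exactly $1/2$ and the rationals in $(0,1/4]$. Each listed exponent is attained by a polynomial program with a suitable starting point, and cubics on a simplex attain every rational in $(0,1/2)$.

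**Keywords** Affine scaling · Lower bounds · Sublinear convergence · Degeneracy · Characteristic exponents · Polyhedral constraints

## 1 Introduction

This paper gives lower bounds for the error of an interior point algorithm applied to

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\}.\tag{1.1}$$

The $m$ rows of $A$ are independent, $m=0$ is allowed, and $\Omega$ contains a positive vector.

Affine scaling goes back to Dikin [6]. Tseng, Bomze, and Schachinger [14] obtained polynomial rates for a first-order version on quadratic programs. The method ASP of Hager and Zhang [9] uses a scaling that depends on the gradient and on a parameter $\lambda_k$. Suppose that

$$\lambda_k\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty),\tag{1.2}$$

that the line search is monotone, and that $f$ is quadratic and bounded below on $\Omega$. By [9, Theorem 4.2], the iterates then have a limit $x^*$, and

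$$\|x_k-x^*\|=O(k^{-\eta})\tag{1.3}$$

for every $\eta>0$. No assumption on $x^*$ is needed, as in the error bound theory of Luo and Tseng [13]. For analytic objectives, the Łojasiewicz inequality gives descent methods a bound (1.3) for some $\eta>0$; see [1]. Such upper bounds do not say which rates actually occur.

We answer this question for $C^\infty$ objectives, with a monotone or nonmonotone line search. We assume (1.2) throughout and consider runs that converge. Every infinite run of this kind is R-linear, is slower than every power of $1/k$, or satisfies $\|x_k-x^*\|\asymp k^{-\eta}$. The values of $\eta$ that occur are exactly the following.

| Assumption on the limit | Exponents |
|---|---|
| None | $\mathcal E_1=\{1\}\cup(\mathbb Q\cap(0,\tfrac12])$ |
| Local minimizer | $\mathcal E_2=\{1,\tfrac12\}\cup(\mathbb Q\cap(0,\tfrac13])$ |
| Strictly complementary local minimizer | $\mathcal E_3=\{\tfrac12\}\cup(\mathbb Q\cap(0,\tfrac14])$ |

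Each gap in these sets is a lower bound for individual runs. If a run is not R-linear, its error is at least $c/k$. If the error is not $O(1/k)$, it is at least $c/\sqrt k$ for all large $k$. Thus the rate $k^{-2/3}$ never occurs, and $k^{-2/5}$ occurs but never at a local minimizer. Our examples also show that no single $\eta>0$ makes (1.3) true for all cubic objectives. The same proofs apply to the gradient projection method.

The closest earlier work concerns unconstrained flows. Kurdyka, Mostowski, and Parusiński [12] associate a rational characteristic exponent with each convergent gradient trajectory of an analytic function. Lemma 3.1 adapts their argument to a polyhedral cone, and the ratios used in Sect. 3 are discrete versions of their control functions. Choi and Hung [4] obtain exact power rates for analytic gradient evolutions. The first gap, between linear convergence and $1/k$, is an analogue of the fast–slow alternative of Ghisi, Gobbino, and Haraux [7]. To our knowledge, the remaining gaps, and the fact that no other rational exponents are excluded, are new even without constraints.

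Section 2 recalls ASP and relates its iterates to the faces of $\Omega$. Section 3 proves that a convergence order exists. Section 4 establishes the gaps, and Sect. 5 constructs problems attaining every remaining exponent.

**Notation** The letters $c$ and $C$ denote positive constants that may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for large $k$. Norms are Euclidean, gradients are columns, $g_k=\nabla f(x_k)$, and $t^+=\max\{t,0\}$. Given $x^*\in\Omega$, put

$$f^*=f(x^*),\quad r_k=\|x_k-x^*\|,\quad \phi(h)=f(x^*+h)-f^*,\quad \mathcal A=\{i:x_i^*=0\}.$$

The tangent cone is $\mathcal K=\{h:Ah=0,\ h_{\mathcal A}\ge0\}$. For $h\in\mathcal K$, let

$$V(h)=\{v:Av=0,\ v_i=0\text{ whenever }i\in\mathcal A\text{ and }h_i=0\}.$$

For a function $T$, $\sigma_T(h)$ is the norm of the projection of $\nabla T(h)$ onto $V(h)$.

## 2 The ASP method

Given a feasible $x_k>0$, the direction of [9] is

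$$d_{ki}=-\frac{t_{ki}}{\lambda_k+t_{ki}^+/x_{ki}},\qquad t_k=g_k-A^{\mathsf T}\mu_k,\tag{2.1}$$

where $\mu_k$ is determined by $Ad_k=0$. The method uses the line search of [8], with parameters $\delta,\beta\in(0,1)$ and an integer memory $M\ge0$.

> **ASP.** Start from a feasible $x_1>0$. For $k=1,2,\dots$:
>
> 1. Select $\lambda_k$ satisfying (1.2) and compute $d_k$. Stop if $d_k=0$.
> 2. Put $f_k^R=\max\{f(x_j):\max(1,k-M)\le j\le k\}$.
> 3. Let $s_k$ be the largest $s\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+sd_k)\le f_k^R+\delta s\,g_k^{\mathsf T}d_k$, and put $x_{k+1}=x_k+s_kd_k$.

The rule for $\lambda_k$ is arbitrary. The safeguarded Barzilai–Borwein rule of [9] satisfies (1.2) on every convergent run when $f\in C^2(\mathbb R^n)$, which we assume in this section.

**Lemma 2.1** *The direction $d_k$ exists, is unique, depends continuously on $x_k$, and satisfies $x_k+d_k>0$. With $w_k=(-g_k^{\mathsf T}d_k)^{1/2}$ and $\nu_k=t_k+\lambda_kd_k$, we have*

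$$\lambda_k\|d_k\|^2\le w_k^2,\qquad \nu_k\ge0,\qquad \nu_k^{\mathsf T}d_k\le0,\qquad \nu_k^{\mathsf T}x_k\le w_k^2.\tag{2.2}$$

*Proof* Drop the index $k$. Let $\chi(a)=a^2/2$ for $a\ge0$ and $\chi(a)=a-\log(1+a)$ for $-1<a<0$, a kernel of the type used in [2]. Then (2.1) is the optimality condition for minimizing

$$g^{\mathsf T}d+\lambda\sum_i x_i^2\chi(d_i/x_i)\quad\text{subject to }Ad=0.$$

Since $\chi\in C^2$, $\chi''\ge1$, and $\chi(a)\to\infty$ as $a\to-1$, there is a unique minimizer, and $x+d>0$. Continuity follows from the implicit function theorem. Finally, $w^2=-t^{\mathsf T}d$, $-t_id_i\ge\lambda d_i^2$, and $\nu_i=-t_i^+d_i/x_i$. These relations give (2.2). □

The gradient projection direction $P_\Omega(x_k-g_k/\lambda_k)-x_k$ also satisfies (2.2), with $\mu_k,\nu_k$ the multipliers of the projection. Only (2.2), feasibility, and continuity of the direction are used below.

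Fix $x^*\in\Omega$. Since $\|d_k\|\le\|g_k\|/\lambda_{\min}$, all search segments with $r_k\le1$ lie in one ball. If $L$ is a Lipschitz constant for $\nabla f$ there, then

$$f(x_k+sd_k)\le f(x_k)-s\Bigl(1-\frac{Ls}{2\lambda_{\min}}\Bigr)w_k^2,\qquad 0\le s\le1.\tag{2.3}$$

Hence $s_k\ge c$ when $r_k\le1$. The values $f_k^R$ are nonincreasing, so for $k>2M$ we may define

$$D_k=\frac1{2M+1}\sum_{j=k-2M}^{k}f_j^R-f^*,\qquad \omega_k=(D_k-D_{k+1})^{1/2}.$$

When $M=0$, $D_k=f(x_k)-f^*$.

We use Hoffman's bound [10]: the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. The passage to a nearby face in the next proof follows the approach of [9, 14].

**Lemma 2.2** *There are $C_0\ge1$ and $\epsilon_0>0$, independent of the run, with the following property. Let $k>2M$, $r_j\le1$ for $k-2M\le j\le k$, and $r_k+\omega_k\le\epsilon_0$. Then*

$$w_k\le C_0\omega_k,\qquad \|x_{k+1}-x_k\|\le C_0\omega_k,\tag{2.4}$$

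*and there is $h_k\in\mathcal K$ such that*

$$\|h_k-(x_k-x^*)\|\le C_0\omega_k,\quad \sigma_\phi(h_k)\le C_0\omega_k,\quad |\phi(h_k)-D_k|\le C_0\omega_k^2.\tag{2.5}$$

*If $\mathcal A$ is empty, we can take $h_k=x_k-x^*$.*

*Proof* Let $k-2M\le j<k$. By feasibility and (2.2),

$$-\nu_j^{\mathsf T}d_{j+1}\le\nu_j^{\mathsf T}x_{j+1}\le\nu_j^{\mathsf T}x_j\le w_j^2.$$

Therefore

$$w_{j+1}^2=-(g_{j+1}-g_j+\nu_j-\lambda_jd_j)^{\mathsf T}d_{j+1}\le w_j^2+Cw_jw_{j+1},$$

so $w_{j+1}\le Cw_j$. Choose $l\in[k-2M,k-M]$ with $f(x_{l+1})=f^R_{k-M+1}$. The line search gives

$$cw_l^2\le f_l^R-f(x_{l+1})\le f^R_{k-2M}-f^R_{k+1}=(2M+1)\omega_k^2.$$

Thus $w_j\le C\omega_k$ for $k-M\le j\le k$, which proves (2.4). We also have $|f(x_{j+1})-f(x_j)|\le Cw_j^2$ and $0\le D_k-(f_k^R-f^*)\le(2M+1)\omega_k^2$. Hence

$$|f(x_k)-f^*-D_k|\le C\omega_k^2.\tag{2.6}$$

Put $z=x_k-x^*$ and $J=\{i:x_{ki}\le w_k\}$. For small $\epsilon_0$, $J\subset\mathcal A$. By Hoffman's bound, the point $h_k$ of $\{h\in\mathcal K:h_J=0\}$ nearest to $z$ satisfies $\|h_k-z\|\le Cw_k$.

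For $i\notin J$, (2.2) gives $\nu_{ki}\le w_k$. Every unit vector $v\in V(h_k)$ vanishes on $J$, so

$$|g_k^{\mathsf T}v|=|(\nu_k-\lambda_kd_k)^{\mathsf T}v|\le Cw_k.$$

Similarly,

$$g_k^{\mathsf T}(z-h_k)=\sum_{i\in J}\nu_{ki}x_{ki}+O(w_k^2)=O(w_k^2).$$

Lipschitz continuity of $\nabla f$ and (2.6) now give (2.5). □

In particular, if an infinite run converges to $x^*$, then $\omega_k>0$ and $D_k>0$ for large $k$, and $D_k$ decreases to $0$.

## 3 Existence of a convergence order

We say that a run converges with *order* $\eta>0$ if

$$r_k\asymp k^{-\eta}\quad\text{and}\quad f_k^R-f^*\asymp k^{-(2\eta+1)}.$$

Since $f_k^R-f^*\le D_k\le f^R_{k-2M}-f^*$, we may use $D_k$ in the second condition.

We need the following facts about semialgebraic sets [3]. They are closed under Boolean operations, projections, and closure. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. Every point in the closure of a semialgebraic set is the limit of a semialgebraic arc in that set (curve selection). Near its endpoint, such an arc has a Puiseux expansion that can be differentiated termwise.

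**Lemma 3.1** *Let $T$ be a polynomial with $T(0)=0$, let $\alpha>0$, and put*

$$W=\{h\in\mathcal K:T(h)>0,\ \|h\|\sigma_T(h)\le\alpha T(h)\}.$$

*There are a finite set $\mathcal L\subset\mathbb Q\cap[1,\infty)$, a constant $\kappa>1$, and a choice of $\ell(h)\in\mathcal L$ for each small $h\in W$, such that*

$$\kappa^{-1}\le\frac{T(h)}{\|h\|^{\ell(h)}}\le\kappa,\qquad \frac{h^{\mathsf T}\nabla T(h)}{T(h)}-\ell(h)\to0\quad\text{as }h\to0\text{ in }W.$$

*Proof* Put $E(h)=h^{\mathsf T}\nabla T(h)/T(h)$. Since $h\in V(h)$, $|E|\le\alpha$ on $W$.

Consider a semialgebraic arc in $W$ tending to $0$, parametrized by $r=\|h\|$. For small $r$, the space $V=V(h(r))$ is constant, and $T(h(r))\sim ar^\ell$ with $a>0$ and rational $\ell\ge1$. The vector $rh'(r)-h(r)$ lies in $V$ and is $o(r)$. By the definition of $W$, its inner product with $\nabla T$ is $o(T)$. Hence

$$E(h(r))=\frac{r\,\frac{d}{dr}T(h(r))}{T(h(r))}+o(1)\to\ell.$$

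Let $\mathcal L$ be the set of limit values of $E(h)$ as $h\to0$ in $W$. This set is semialgebraic. By curve selection, each of its elements is a limit along an arc and is therefore rational. So $\mathcal L$ is finite.

For small $h\in W$, let $\ell(h)$ be the element of $\mathcal L$ nearest to $E(h)$. Suppose that no $\kappa$ exists. Curve selection then gives an arc tending to $0$ on which $\ell(h)$ is constant and $T(h)/\|h\|^{\ell(h)}$ tends to $0$ or $\infty$. This contradicts the preceding calculation. □

In the rest of this section, $f\in C^N(\mathbb R^n)$ with $N\ge4$. We apply Lemma 3.1 to the Taylor polynomial $T$ of $\phi$ of degree $N$, with $\alpha=2NC_0^2$. Thus

$$\phi(h)-T(h)=o(\|h\|^N),\qquad \nabla\phi(h)-\nabla T(h)=o(\|h\|^{N-1}).\tag{3.1}$$

Define $G_k(\ell)=D_k/r_k^\ell$, with value $+\infty$ if $r_k=0$. Call $k$ *admissible* if $k>2M$, $r_j\le1$ for $k-2M\le j\le k$, $r_k>0$, and $D_{k+1}\ge0$. In the next lemma, the threshold for "small $r_k$" may depend on $\Gamma$, $B$, and $\ell$, but not on the run.

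**Lemma 3.2** *The following hold for admissible $k$ and small $r_k$.*

(a) *Let $\Gamma\ge1$. If $r_k^N/\Gamma\le D_k\le\Gamma r_k^3$, then $r_k\omega_k\ge D_k/(2C_0)$, and at least one of the following is true:*

$$G_{k+1}(\ell)\le G_k(\ell)\quad\text{for all }\ell\in[3,N],\tag{3.2}$$

$$h_k\in W\quad\text{and}\quad (2\kappa)^{-1}\le G_k(\ell(h_k))\le2\kappa.\tag{3.3}$$

(b) *Let $\ell\in[3,N]$, and let $B>0$ lie outside $[(2\kappa)^{-1},4\kappa]$. If $G_k(\ell)\le B$, then $G_{k+1}(\ell)\le B$.*

*Proof* Write $r,D,\omega,h$ for the quantities at iteration $k$. In both parts, $\omega\le\sqrt D=O(r^{3/2})$. Lemma 2.2 therefore applies and gives

$$r_{k+1}=(1+o(1))r,\qquad \|h\|=(1+o(1))r.\tag{3.4}$$

(a) If $r\omega\ge NC_0D$, then Bernoulli's inequality and (2.4) give

$$D_{k+1}=D-\omega^2\le D\Bigl(1-\frac{NC_0\omega}{r}\Bigr)\le D\Bigl(1-\frac{C_0\omega}{r}\Bigr)^{\ell}\le D\Bigl(\frac{r_{k+1}}r\Bigr)^{\ell}.$$

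This is (3.2), and the lower bound on $r\omega$ is immediate.

If $r\omega<NC_0D$, then $\omega^2=O(rD)=o(D)$. By (2.5) and (3.1),

$$T(h)=(1+o(1))D,\qquad \|h\|\sigma_T(h)\le C_0r\omega+o(D)\le(NC_0^2+o(1))D.$$

So $h\in W$, and Lemma 3.1 gives (3.3). It also gives $\|h\|\sigma_T(h)\ge h^{\mathsf T}\nabla T(h)\ge(1-o(1))D$. Hence $r\omega\ge D/(2C_0)$.

(b) If $G_k(\ell)\le B/2$, the claim follows from (3.4) and $D_{k+1}\le D$. If $B/2<G_k(\ell)\le B$, then (a) applies, and it suffices to exclude (3.3). The case $\ell(h)=\ell$ is excluded by the choice of $B$. For any other $\ell'\in\mathcal L$, the quantity $G_k(\ell')=G_k(\ell)r^{\ell-\ell'}$ lies outside $[(2\kappa)^{-1},2\kappa]$ when $r$ is small. □

**Lemma 3.3** *Suppose that an infinite run converges to $x^*$, and let $\ell\in[3,N]$.*

(a) *If $G_k(\ell)=O(1)$, then $r_k\ge ck^{-1/(\ell-2)}$ for large $k$.*

(b) *If $G_k(\ell)\asymp1$, then the run has order $1/(\ell-2)$.*

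*Proof* (a) As in (3.4), $r_{k+1}/r_k\to1$. For large $k$, let $j<k$ be the last index with $r_j\ge2r_k$. Then $j\to\infty$ with $k$, and so $r_j\le3r_k$. By (2.4) and the Cauchy–Schwarz inequality,

$$r_k\le\|x_j-x_k\|\le C_0\sum_{i=j}^{k-1}\omega_i\le C_0\sqrt{kD_j}\le C\sqrt k\,r_k^{\ell/2}.$$

(b) Put $a=1-2/\ell$. Lemma 3.2(a) gives $D_k-D_{k+1}\ge cD_k^{1+a}$. By convexity,

$$D_{k+1}^{-a}-D_k^{-a}\ge aD_k^{-a-1}(D_k-D_{k+1})\ge c.$$

Thus $D_k\le Ck^{-\ell/(\ell-2)}$. Combine this with (a) and $D_k\asymp r_k^\ell$. □

**Theorem 3.4** *Let $f\in C^N(\mathbb R^n)$, $N\ge4$. If an infinite run of ASP satisfies (1.2) and converges to $x^*$, then at least one of the following holds.*

(i) *The convergence is R-linear.*

(ii) *The run has order $1/(\ell-2)$ for a rational $\ell\in[3,N)$. Moreover, along some sequence of nonzero $h\in\mathcal K$ tending to $0$,*

$$\phi(h)\asymp\|h\|^\ell,\qquad \sigma_\phi(h)=O(\|h\|^{\ell-1}),\qquad \frac{h^{\mathsf T}\nabla\phi(h)}{\phi(h)}\to\ell.\tag{3.5}$$

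(iii) *$r_k\ge ck^{-1/(N-2)}$ for large $k$.*

*Proof* Let $\ell\in[3,N]$. By Lemma 3.2(b), $G_k(\ell)$ is eventually bounded if its lower limit is finite, and it tends to $0$ if its lower limit is $0$. Hence

$$G_k(\ell)\to\infty,\quad\text{or}\quad G_k(\ell)\to0,\quad\text{or}\quad G_k(\ell)\asymp1.\tag{3.6}$$

First suppose that $G_k(3)\to\infty$. We claim that, for small $h\in\mathcal K$,

$$|\phi(h)|\le C(\sigma_\phi(h)^2+\|h\|^3).\tag{3.7}$$

Fix one of the finitely many spaces $V=V(h)$. If the gradient of $\phi|_V$ at $0$ is nonzero, (3.7) is immediate. Otherwise, let $H$ be the Hessian of $\phi|_V$ at $0$. Then (3.7) follows from

$$|h^{\mathsf T}Hh|\le C\|Hh\|^2,\qquad \|Hh\|\le\sigma_\phi(h)+C\|h\|^2.$$

By (2.5) and (3.7), $D_k\le C(\omega_k^2+r_k^3)$. Since $r_k^3=o(D_k)$, we obtain $D_k\le C(D_k-D_{k+1})$. So $D_k$ decays geometrically, as does the bound $r_k\le C_0\sum_{j\ge k}\sqrt{D_j}$. This is (i).

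If $G_k(N)=O(1)$, then Lemma 3.3(a) gives (iii).

By (3.6), the remaining case is $G_k(3)=O(1)$ and $G_k(N)\to\infty$. Lemma 3.2(a) now applies for all large $k$, and (3.2) fails infinitely often. So (3.3) holds along a subsequence on which $\ell(h_k)$ has a fixed value $\ell$. The behavior of $G_k(3)$ and $G_k(N)$ forces $3\le\ell<N$. By (3.6), $G_k(\ell)\asymp1$, and Lemma 3.3(b) gives the order. Along the subsequence, Lemma 3.1 and (3.1) give (3.5). □

## 4 Forbidden orders

We call $x^*$ *strictly complementary* if, for some $\mu^*$, the vector $t^*=\nabla f(x^*)-A^{\mathsf T}\mu^*$ is positive on $\mathcal A$ and zero elsewhere. This includes stationary points with $x^*>0$.

**Theorem 4.1** *Let $f\in C^\infty(\mathbb R^n)$. If an infinite run of ASP satisfies (1.2) and converges to $x^*$, then exactly one of the following holds: the convergence is R-linear; $k^\epsilon r_k\to\infty$ for every $\epsilon>0$; or the run has an order $\eta$. In the last case:*

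(a) *$\eta\in\mathcal E_1$.*

(b) *If $x^*$ is a local minimizer, then $\eta\in\mathcal E_2$.*

(c) *If $x^*$ is a strictly complementary local minimizer, then $\eta\in\mathcal E_3$.*

*Proof* The three alternatives follow by applying Theorem 3.4 for every $N$. In the last case, $\eta=1/(\ell-2)$, where $\ell\ge3$ is rational and (3.5) holds. Pass to a subsequence on which $V=V(h)$ is fixed, put $r=\|h\|$, and regard $\phi$ as a function on $V$. By (3.5), $\nabla\phi(0)=0$.

We first make the usual Lyapunov–Schmidt reduction. Let $V_0$ and $V_1$ be the kernel and range of $H=\nabla^2\phi(0)$, with orthogonal projections $P_0$ and $P_1$. The implicit function theorem gives a smooth local map $\xi:V_0\to V_1$ such that

$$P_1\nabla\phi(u+\xi(u))=0,\qquad \xi(u)=O(\|u\|^2).$$

Put $\Phi(u)=\phi(u+\xi(u))$. Then

$$\nabla\Phi(u)=P_0\nabla\phi(u+\xi(u)),\qquad \Phi(u)=\phi(u)+O(\|u\|^4).\tag{4.1}$$

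Write $h=u+\xi(u)+v$ with $u\in V_0$ and $v\in V_1$. We have

$$\nabla\phi(h)=\nabla\Phi(u)+Hv+O(r\|v\|).$$

Projection onto $V_1$ gives $v=O(r^{\ell-1})$, and hence $h-u=O(r^2)$. Projection onto $V_0$ gives $\nabla\Phi(u)=P_0\nabla\phi(h)+O(r^\ell)$. Also $\phi(h)=\Phi(u)+O(\|v\|^2)$. Thus (3.5) becomes

$$\Phi(u)\asymp r^\ell,\qquad \nabla\Phi(u)=O(r^{\ell-1}),\qquad u^{\mathsf T}\nabla\Phi(u)=(\ell+o(1))\Phi(u).\tag{4.2}$$

Let $\Phi_j$ be the homogeneous Taylor term of $\Phi$ of degree $j$. By (4.1), $\Phi_j=0$ for $j\le2$.

(a) Euler's identity and (4.2) give

$$(\ell-3+o(1))\Phi(u)=u^{\mathsf T}\nabla\Phi(u)-3\Phi(u)=O(r^4).$$

So $\ell=3$ or $\ell\ge4$.

(b) Suppose that $\ell>4$. Since $x^*$ is a local minimizer, (4.1) shows that $\Phi_3\ge0$ on $V_0\cap\mathcal K$. Since $h\in\mathcal K$ and $h-u=O(r^2)$, Hoffman's bound gives $\hat u\in V_0\cap\mathcal K$ with $\hat u-u=O(r^2)$.

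Now $\nabla\Phi_3(u)=\nabla\Phi(u)+O(r^3)=O(r^3)$, and the Hessian of $\Phi_3$ is $O(r)$ between $u$ and $\hat u$. Hence $\Phi_3(u)\ge\Phi_3(\hat u)-Cr^5\ge-Cr^5$. Euler's identity gives

$$(\ell-4+o(1))\Phi(u)=-\Phi_3(u)+O(r^5)\le Cr^5.$$

So $\ell\ge5$.

(c) Since $\nabla f(x^*)$ is orthogonal to $V$, we have $\sum_{i\in\mathcal A}t_i^*h_i=0$. Thus $h_{\mathcal A}=0$ and $V\subset\mathcal K$. It follows that $\Phi\ge0$ on a neighborhood of $0$ in $V_0$. Therefore $\Phi_3=0$ and $\ell\ge4$.

Suppose that $4<\ell<6$. Then $r^6=o(\Phi(u))$, and (4.2) gives

$$\Phi_4(u)+\Phi_5(u)=(1+o(1))\Phi(u),\qquad 4\Phi_4(u)+5\Phi_5(u)=(\ell+o(1))\Phi(u).$$

Solving these equations, we find for each fixed $t\ne0$ that

$$\Phi(tu)=t^4\bigl[5-\ell+t(\ell-4)+o(1)\bigr]\Phi(u).$$

For a sufficiently negative $t$, this contradicts $\Phi\ge0$. So $\ell=4$ or $\ell\ge6$. □

**Corollary 4.2** *Let $f\in C^4(\mathbb R^n)$. An infinite convergent run satisfying (1.2) is R-linear, has order $1$, or satisfies $r_k\ge c/\sqrt k$ for large $k$.*

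*Proof* Apply Theorem 3.4 with $N=4$. In the reduction above, $\xi\in C^3$, so $\Phi\in C^4$ by (4.1). This suffices for the proof of (a). □

The smoothness assumption matters. For the $C^3$ function $|x|^{7/2}$ on the half-line, $x_k-x_{k+1}\asymp x_k^{5/2}$, so $x_k\asymp k^{-2/3}$. The lower bound in (1.2) also matters. For $f(x)=x^4$ and $\lambda_k=x_k^a$ with $0<a<2$, unit steps are accepted near $0$ and $x_k\asymp k^{-1/(2-a)}$. See [5] for acceleration by long adaptive steps at degenerate minimizers.

## 5 Attainable orders

Fix $\delta,\beta,M,\lambda_{\min},\lambda_{\max}$. In every example below, $\nabla f(x^*)=0$. We multiply the objective by a positive constant so that its gradient has Lipschitz constant at most $(1-\delta)\lambda_{\min}$ on the ball of radius $2$ about $x^*$. This changes only the constants in our estimates.

By (2.3), whenever $r_k\le1$, the monotone line search test holds for every $s\in[0,1]$. A run that stays in the unit ball therefore takes unit steps and does not depend on $M$. So we may take $M=0$ in the proofs. If $d_k=0$, we continue the run as a constant sequence. We use Sect. 3 with an integer $N>\ell$.

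**Lemma 5.1** *Let $M=0$ and $\ell\ge3$. Let $x^*$ be a global minimizer of a polynomial $f$ on $\Omega$, with $f(x)-f^*\ge c_0\|x-x^*\|^\ell$ for feasible $x$ near $x^*$, where $c_0>0$. For each large $B$ there is $\epsilon>0$ such that every run starting in*

$$U=\{x\in\Omega:x>0,\ \|x-x^*\|<\epsilon,\ f(x)-f^*<B\|x-x^*\|^\ell\}$$

*converges to $x^*$ with order $1/(\ell-2)$.*

*Proof* Take $B>\max\{4\kappa,c_0\}$. For small $\epsilon$, we show by induction that

$$G_k(\ell)\le B,\qquad 0<r_k\le(B/c_0)^{1/\ell}\epsilon.$$

If this holds at $k$, then Lemma 3.2(b) and (3.4) give $G_{k+1}(\ell)\le B$ and $0<r_{k+1}\le2r_k$. The growth bound then applies at $x_{k+1}$, and $c_0r_{k+1}^\ell\le D_{k+1}\le D_1\le B\epsilon^\ell$. This completes the induction.

Thus $c_0\le G_k(\ell)\le B$ for all $k$. Lemma 3.2(a) gives $\omega_k\ge cr_k^{\ell-1}>0$, so the run does not stop. Since $\omega_k\to0$, we have $r_k\to0$. Apply Lemma 3.3(b). □

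**Theorem 5.2** *For each $\eta\in\mathcal E_2$, there are a polynomial with a unique global minimizer $x^*$ on a nonnegative orthant, and a nonempty open set of starting points, from which every run satisfying (1.2) converges to $x^*$ with order $\eta$. If $\eta\in\mathcal E_3$, we can take $x^*>0$.*

*Proof* Put $\ell=2+1/\eta$. In each example $f^*=0$. By Lemma 5.1, it suffices to prove the growth bound with exponent $\ell$ and to find a curve of positive points tending to $x^*$ on which $f(x)=O(\|x-x^*\|^\ell)$. For $\ell=3,4,6$, use $x^3$, $(x-1)^4$, and $(x-1)^6$.

The other cases use a chain of quadratic equations to produce high powers, a device familiar from [11]. For integers $1\le q\le p$ and $u=(u_0,\dots,u_p)$, define

$$Q(u)=\sum_{i,j=1}^p(u_iu_j-u_0u_{i+j})^2,\qquad u_i=0\text{ for }i>p.$$

Suppose that $u_0\ne0$ and put $\theta=u_1/u_0$. The terms with $j=1$ give

$$|u_{i+1}-\theta u_i|\le\sqrt{Q(u)}/|u_0|,\qquad 1\le i\le p.\tag{5.1}$$

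If $Q(u)=0$, this implies $\theta^{p+1}=0$ and then $u_1=\dots=u_p=0$. If instead $u_0=0$, then $Q(u)=0$ only at $u=0$. Thus $Q$ vanishes only on the $u_0$-axis. By homogeneity,

$$Q(u)\ge c\|u\|^4\quad\text{when }\|u\|^2\ge2u_0^2.\tag{5.2}$$

When $\|u\|^2<2u_0^2$, we have $|\theta|\le1$, and $e=\sqrt{Q(u)}/u_0^2$ is bounded. By (5.1), $|u_i/u_0-\theta^i|\le pe$ for $i\le p+1$. Taking $i=p+1$ and then $i=q$ gives $|u_q/u_0|\le Ce^{q/(p+1)}$. Equivalently,

$$Q(u)\ge c\,u_0^4\,|u_q/u_0|^{2(p+1)/q}\quad\text{when }\|u\|^2<2u_0^2.\tag{5.3}$$

In the other direction, if $u_i=u_0\theta^i$ for $i\le p$ and $0<\theta\le1$, then

$$Q(u)\le Cu_0^4\theta^{2(p+1)}.\tag{5.4}$$

*Interior minimizers, $\ell>6$.* Choose $p\ge q$ with $\ell=4+2(p+1)/q$. Put $u=x-(1,\dots,1)$ and

$$f=Q(u)+(u_q-u_0^2)^2.$$

This vanishes only at $u=0$. By (5.2), the growth bound needs checking only when $\|u\|^2<2u_0^2$. If $|u_q|\le u_0^2/2$, then $f\ge u_0^4/4$. Otherwise, (5.3) gives $f\ge c|u_0|^\ell$. On the curve $u_i=\theta^{q+i}$, (5.4) gives $f=O(u_0^\ell)$.

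*Boundary minimizers, $\ell\ge5$.* Choose $p\ge q$ with $\ell=4+2(p+1)/(3q)$. For $x=(u,z)\ge0$, put

$$f=Q(u)+z^3+u_0u_q^3+u_0^5-3zu_0^2u_q.$$

With $\zeta=u_0\sqrt{u_q}$, this can be written as

$$f=Q(u)+(z-\zeta)^2(z+2\zeta)+u_0(u_q^{3/2}-u_0^2)^2.$$

So $f\ge0$. If $f=0$, then $u_1=\dots=u_p=0$ and $z^3+u_0^5=0$, so $x=0$.

Let $x$ be small. If $z\ge\|u\|$, then $\zeta\le z/2$ and $f\ge z^3/4$. By (5.2), it remains to consider $z<\|u\|<\sqrt2u_0$. If $u_q^{3/2}\le u_0^2/2$, then $f\ge u_0^5/4\ge u_0^\ell/4$. Otherwise $u_q/u_0\ge cu_0^{1/3}$, and (5.3) gives $f\ge cu_0^\ell$. Finally, on the curve $u_i=\theta^{3q+i}$, $z=\theta^{5q}$, we have $f=Q(u)=O(u_0^\ell)$. □

The rationals in $(1/3,1/2)$ remain. By Theorem 4.1 they cannot occur at a local minimizer, so we use a linking argument to find a run that converges to a saddle point. Cubic objectives suffice.

**Theorem 5.3** *For each rational $\eta\in(0,1/2)$, there is a cubic polynomial on a simplex with the following property. For every prescribed sequence $\lambda_k$ satisfying (1.2), ASP converges with order $\eta$ from some starting point.*

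*Proof* Write $\ell=2+1/\eta=3+(p+1)/q$, where $q$ and $p+1$ are positive even integers. Since $\ell>4$, we have $q<p$. For $u=(u_0,\dots,u_p)$ and $y=(y_0,\dots,y_{p-1})$, define

$$\rho_0=u_q-u_0^2,\qquad \rho_i=u_0u_{i+1}-u_1u_i\quad(1\le i<p),$$

$$\psi=u_0u_1u_p,\qquad F=y^{\mathsf T}\rho+\psi.$$

Use $(u,y)$ as orthonormal coordinates on the affine hull of the unit simplex in $\mathbb R^{2p+2}$, with origin at the barycenter $x^*$. Let $f$ be a small positive multiple of $F$, constant in the normal direction. The simplex lies in the unit ball about $x^*$, so all steps are unit steps and $f$ never exceeds $f(x_k)$ on $[x_k,x_{k+1}]$.

Write $\tau=u_0$, let $\theta=u_1/\tau$ when $\tau\ne0$, and let $z$ collect all coordinates except $\tau$. If $\rho=0$, then either $\tau=0$ and $F=0$, or $\tau=\theta^q$ and $F=\theta^{3q+p+1}$. This exponent is even, so

$$\rho=0\quad\Longrightarrow\quad F\ge0.\tag{5.5}$$

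*Step 1: a run on which $F\ge0$.* Fix a small $\tau>0$ and put $\epsilon=\tau^{\ell-1-1/(2q)}=o(\tau^3)$. For $v=(v_0,\dots,v_{p-1})\in[-1,1]^p$, define a starting point $x_1(v)$ by

$$u_0=\tau,\quad \theta=\bigl(\tau(1+v_0/2)\bigr)^{1/q},\quad u_1=\tau\theta,\quad u_{i+1}=\theta u_i+\epsilon v_i/\tau,$$

$$y_0=-2^{\ell+1}\tau^{\ell-2}v_0,\qquad y_i=-2^\ell\tau^\ell v_i/\epsilon\qquad(1\le i<p).$$

Uniformly in $v$ as $\tau\to0$, we have $\|z\|=o(\tau)$ and

$$\rho_0=\tau^2(v_0/2+o(1)),\qquad \rho_i=\epsilon v_i,\qquad \psi=\tau^3\theta^{p+1}+O(\tau\theta\epsilon).$$

Since $\tau\theta\epsilon=o(\tau^\ell)$,

$$F=\tau^\ell\bigl[(1+v_0/2)^{\ell-3}-2^\ell\|v\|^2+o(1)\bigr].\tag{5.6}$$

Thus $F\le C\tau^\ell$ on the cube and $F<0$ on its boundary. On each face $v_i=\pm1$, $\rho_i$ has the sign of $v_i$. So the map $v\mapsto\rho(x_1(v))$ has Brouwer degree $1$ at $0$.

By Lemma 2.1, each iterate $x_k(v)$ is continuous in $v$. For $v$ on the boundary, $F<0$ along the polygonal path through the iterates, and so $\rho\ne0$ there by (5.5). By homotopy invariance of the degree, for each $k$ there is $v$ with $\rho(x_k(v))=0$. The compact sets $\{v:F(x_k(v))\ge0\}$ are therefore nonempty, and they are nested. A point in their intersection gives a run with $D_k\ge0$ for all $k$. By (5.6), $G_1(\ell)\le B$ for some $B>4\kappa$ independent of $\tau$.

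*Step 2: gradient bounds.* Let $\mathcal C=\{\tau>0,\ \|z\|\le\tau\}$ and $\gamma=\|\nabla F\|$. We claim that, on $\mathcal C\cap\{\tau\le1\}$,

$$\gamma\ge c\tau^{\ell-1},\qquad\text{and}\qquad \gamma\ge c\tau^3\ \text{ if }\|z\|\ge\tau/2.\tag{5.7}$$

Put $e=\gamma/\tau^2$. Since $\rho=\nabla_yF$, we have $\|\rho\|\le\gamma$. As $|\theta|\le1$, it follows that $u_i=\tau\theta^i+O(\tau e)$.

When $u_i$ is given weight $q+i$, each $\rho_i$ and $\psi$ are weighted homogeneous. The weighted and ordinary Euler identities in $u$ give

$$\sum_i(q+i)u_i\frac{\partial F}{\partial u_i}=(3q+p+1)\psi+O(\tau\gamma),$$

$$\sum_iu_i\frac{\partial F}{\partial u_i}=3\psi-\tau^2y_0+O(\tau\gamma).$$

Both left sides are $O(\tau\gamma)$. Hence $\psi=O(\tau^3e)$, and so

$$|\theta|^{p+1}\le Ce,\qquad |y_0|\le C\tau e.$$

The identity $\tau^2=u_q-\rho_0$ now gives $\tau\le C(e^{q/(p+1)}+e)$. This proves the first bound in (5.7).

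With the convention $y_p=-\tau$, we have, for $2\le j\le p$,

$$\frac{\partial F}{\partial u_j}=\tau y_{j-1}-u_1y_j+\mathbf 1_{\{j=q\}}y_0.$$

Thus $y_{j-1}=\theta y_j+O(e)$. Backward recursion, together with the bounds on $u_i$ and $y_0$, gives $\|z\|\le C(\tau e^{1/(p+1)}+e)$. If $\|z\|\ge\tau/2$, then $e\ge c\tau$, which is the second bound.

*Step 3: the run stays in $\mathcal C$.* We show by induction that, if $r_1$ is small, then $x_k\in\mathcal C$, $G_k(\ell)\le B$, and $r_k\le Cr_1$. Suppose that this holds up to $k$. Lemma 3.2(b) gives $G_{k+1}(\ell)\le B$. For $j\le k$, Lemma 2.2 and (5.7) give

$$\omega_j\ge cr_j^{\ell-1}\ge cD_j^{1-1/\ell}.\tag{5.8}$$

In particular, $\omega_j>0$ and $D_j>0$. By (2.4) and concavity,

$$\|x_{j+1}-x_j\|\le C_0\frac{D_j-D_{j+1}}{\omega_j}\le C\bigl(D_j^{1/\ell}-D_{j+1}^{1/\ell}\bigr).\tag{5.9}$$

Summing gives $r_{k+1}\le Cr_1$, with a constant independent of $k$ and $r_1$.

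Suppose that $x_{k+1}\notin\mathcal C$. Let $i\le k$ be the last index at which $\|z\|<\tau/2$. The distance from $x_i$ to the complement of $\mathcal C$ exceeds $r_i/4$. So there is a first $l\in(i,k+1]$ with $\|x_l-x_i\|\ge r_i/4$. For $i<j<l$, we have $r_j\ge3r_i/4$, and the second bound in (5.7) gives $\omega_j\ge cr_i^3$. Hence

$$\frac{r_i}4\le C_0\omega_i+\frac{C}{r_i^3}\sum_{i<j<l}\omega_j^2\le C\Bigl(\sqrt{D_i}+\frac{D_i}{r_i^3}\Bigr)\le C\bigl(r_i^{\ell/2}+r_i^{\ell-3}\bigr).$$

Since $\ell>4$, this is impossible when $r_1$ is small. The induction is complete.

By (5.8), the run does not stop and $r_k\to0$. Summing (5.9) over $j\ge k$ gives $r_k\le CD_k^{1/\ell}$. Thus $G_k(\ell)\asymp1$, and Lemma 3.3(b) gives order $\eta$. □

## 6 Conclusions

For $C^\infty$ objectives and parameters satisfying (1.2), Theorems 4.1, 5.2, and 5.3 show that the orders of convergent ASP runs form exactly the set $\mathcal E_1$. The corresponding sets at local minimizers and at strictly complementary local minimizers are $\mathcal E_2$ and $\mathcal E_3$. Since polynomials attain every listed order, assuming analyticity excludes nothing further.

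These results mark the limits of the quadratic estimate (1.3) of [9]. Under the same assumptions, a run satisfies (1.3) for even one $\eta>1$ only if it converges R-linearly. No positive exponent is valid for all cubic objectives on simplices.

## References

1. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
2. Ben-Tal, A., Zibulevsky, M.: Penalty/barrier multiplier methods for convex programming problems. SIAM J. Optim. **7**, 347–366 (1997)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Choi, B., Hung, P.-K.: Thom's gradient conjecture for nonlinear evolution equations. Preprint (2024)
5. Davis, D., Drusvyatskiy, D.: A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393 (2026)
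6. Dikin, I.I.: Iterative solution of problems of linear and quadratic programming. Sov. Math. Dokl. **8**, 674–675 (1967)
7. Ghisi, M., Gobbino, M., Haraux, A.: A description of all possible decay rates for solutions of some semilinear parabolic equations. J. Math. Pures Appl. **103**, 868–899 (2015)
8. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
9. Hager, W.W., Zhang, H.: An affine scaling method for optimization problems with polyhedral constraints. Comput. Optim. Appl. **59**, 163–183 (2014)
10. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
11. Kollár, J.: An effective Łojasiewicz inequality for real polynomials. Period. Math. Hung. **38**, 213–221 (1999)
12. Kurdyka, K., Mostowski, T., Parusiński, A.: Proof of the gradient conjecture of R. Thom. Ann. Math. **152**, 763–792 (2000)
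13. Luo, Z.-Q., Tseng, P.: Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM J. Optim. **2**, 43–54 (1992)
14. Tseng, P., Bomze, I.M., Schachinger, W.: A first-order interior-point method for linearly constrained smooth optimization. Math. Program. **127**, 399–424 (2011)
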